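# How Much Weak Overlap Can Local Polynomial Regression Handle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a polynomial tail bound on the propensity score, Dorn (2025) obtains the optimal outcome regression rate from local polynomial regression by adding a non-concentration assumption. This paper determines the cost of dropping that assumption, for uniform covariates in dimension $d\ge2$, Gaussian errors, and the uniform kernel. Let $\gamma_0$ be the tail parameter, $a=d/(\gamma_0-1)$, and $\beta_e$ the smoothness of the propensity score. With a deterministic bandwidth and outcome smoothness at most $\ell+1$, a least squares fit of degree $\ell\ge1$ loses exactly $\ell(a-\beta_e)_+/(2\ell+1+\beta_e)$ orders of outcome smoothness in the worst case. Local linear regression can then be inconsistent in sup norm even when the semiparametric bound is finite. Whenever the loss is positive, every bandwidth computed from covariates and treatments misses the optimal rate by a power of $n$. For $\gamma_0<2$, the loss carries over to inference. Among deterministic bandwidths wide enough for the regression noise to vanish uniformly, I find, up to a logarithm, the largest clipping threshold compatible with calibrated doubly robust Wald intervals. Above it, worst-case coverage tends to zero.

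## 1 Introduction

A doubly robust estimator that clips small propensity scores relies on outcome regression where treated observations are scarce. Local polynomial regression is a natural choice for that regression, because it has a reputation for adapting to uneven designs (Fan, 1992).

Dorn (2025) studies this problem under the tail bound $P(e(X)\le\pi)\le C\pi^{\gamma_0-1}$. Write
$$a=\frac{d}{\gamma_0-1},\qquad r_n(\beta)=n^{-\beta/(2\beta+d+a)}.$$
His Theorem 2 identifies $r_n(\beta_\mu)$ as the optimal rate for an outcome regression of Hölder order $\beta_\mu$. The upper bound uses local polynomials and a non-concentration condition, his Assumption 7. His Proposition 5 derives that condition when the propensity score has smoothness $\beta_e>a$, and he sets the remaining case aside. That case leaves two questions:

1. *Regression.* How accurate is local polynomial regression when treated observations may concentrate?
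2. *Inference.* When does it still deliver valid doubly robust t-statistics?

I work with uniform covariates, Gaussian errors, the uniform kernel, and a polynomial degree $\ell\ge\beta_\mu-1$. The lower bounds also require $d\ge2$, $\ell\ge1$, and a sufficiently large fixed constant $C$. Both answers depend on the number
$$\kappa=\frac{\ell\,(a-\beta_e)_+}{2\ell+1+\beta_e}.$$

With the best deterministic bandwidth, the worst-case pointwise rate is exactly $r_n(\beta_\mu-\kappa)$ if $\kappa<\beta_\mu$. Otherwise the estimator is inconsistent in sup norm. For example, take local linear regression with $\beta_\mu=2$ and no propensity smoothness. Some vanishing deterministic bandwidth guarantees sup-norm consistency if and only if $\gamma_0>1+d/6$. From seven dimensions onward, the failure includes distributions with a finite semiparametric bound.

Adapting the bandwidth to the design does not restore the optimal rate. If $\kappa>0$, every bandwidth rule based on covariates and treatments is slower than $r_n(\beta_\mu)$ by a power of $n$. So, as a guarantee that least squares attains the optimal pointwise rate, the condition $\beta_e>a$ can be weakened to $\beta_e\ge a$ and no further.

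For inference, suppose $\gamma_0<2$ and $0<\beta_e<a$, and use Dorn's clipping threshold with augmented inverse propensity weighting (AIPW). Wald intervals are calibrated for a suitable deterministic bandwidth if
$$\frac{\beta^\dagger}{2\beta^\dagger+d+a}+\frac{\gamma_0}{2}\cdot\frac{\beta_e}{2\beta_e+d}>\frac12,\qquad \beta^\dagger=(\beta_\mu-\kappa)_+. \tag{1}$$
This is the condition in Dorn's Corollary 5, with $\beta^\dagger$ replacing $\beta_\mu$. If the inequality is strictly reversed, worst-case coverage tends to zero for every deterministic $h_n\to0$ with $nh_n^{d+a}\gg\log n$.

The lower bounds come from a thin ridge of treated observations. The ridge dominates the least squares criterion. Its shape makes variation of the outcome along the ridge look like very steep variation across it, and the fit then extrapolates this error to nearby points. The ridge narrows toward a vertex at a speed that makes this happen at every small scale.

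The closest work is Dorn (2025). He anticipated the degeneracy, and a later revision of his paper attributes it to treated mass along a thin curve. Instability of local least squares is an old concern. Stone (1977) and Kohler (2002) modify the estimator to obtain universal consistency, while Seifert and Gasser (1996) and Hall and Turlach (1997) address sparse samples. Interpolation on flat triangles suffers from a related effect (Babuška and Aziz, 1976). Maran and Szepesvári (2026) study the uniform error of misspecified least squares through the Lebesgue constant, which is the quantity I bound under the tail condition.

Optimal rates under degenerate designs are studied by Gaïffas (2005, 2009) in one dimension, Mou et al. (2023) in kernel spaces, and Wang et al. (2025) near manifolds. To my knowledge, the exponent $\kappa$, the lower bound over bandwidth rules, and the resulting coverage boundary are new.

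Section 2 gives the regression results and Section 3 treats t-statistics. Section 4 describes when the loss can be avoided, and Section 5 concludes. Appendix A states the technical claims, and Appendix B contains the proofs.

**Notation.** I write $\|x\|$ for the Euclidean norm, $|W|$ for volume, and $\|f\|_W=\sup_W|f|$. The polynomials of total degree at most $\ell$ form $\mathbb P_\ell$. Boxes are axis-parallel, and $\iota=(1,0,\dots,0)$. The relations $\lesssim$ and $\asymp$ hide constants that depend only on the model parameters, and $u_n\ll v_n$ means $u_n/v_n\to0$. "With high probability" means with probability tending to one. Stochastic bounds over a family hold along every sequence of its members.

## 2 Setting and Regression Rates

### 2.1 Setting

The data are $n$ independent draws of $(X,D,Y)$ with $D\in\{0,1\}$. Let $e(x)=P(D=1\mid X=x)$ and $\mu(x)=E[Y\mid X=x,D=1]$.

For $\beta>0$ and $k=\lceil\beta\rceil-1$, the class $\Sigma(\beta,L)$ contains the functions whose derivatives of orders $0,\dots,k$ are bounded by $L$ and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$.

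**Assumption 1** (Model). Fix $\gamma_0>1$, $\beta_\mu,\sigma>0$, $\beta_e\ge0$, $C,L\ge1$, and an integer $\ell\ge\beta_\mu-1$. The family $\mathcal P$ consists of all distributions satisfying:

- (a) *Covariates.* $X$ is uniform on $[-1,1]^d$.
- (b) *Outcomes.* $Y\mid X,D=1\sim\mathcal N(\mu(X),\sigma^2)$ with $\mu\in\Sigma(\beta_\mu,L)$.
- (c) *Tail.* $P(e(X)\le\pi)\le C\pi^{\gamma_0-1}$ for $\pi\in[0,1]$.
- (d) *Propensity smoothness.* $e\in\Sigma(\beta_e,L)$, with no restriction if $\beta_e=0$.

Assumption 1 is maintained throughout. The subfamily $\mathcal P'$ also satisfies $P(e(X)\le\pi)\ge C^{-1}\pi^{\gamma_0-1}$ on $[0,1]$, so that its tails have exactly the stated order. Define
$$\theta=\max\Big\{1,\frac{2\ell+1+a}{2\ell+1+\beta_e}\Big\},\quad \kappa=\ell(\theta-1),\quad \beta^\dagger=(\beta_\mu-\kappa)_+,\quad h_n^*=n^{-1/(2\beta^\dagger+d+a)}.$$

### 2.2 Estimator and Upper Bound

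Let $W(x,h)=\{y\in[-1,1]^d:\max_j|y_j-x_j|\le h\}$. The local polynomial estimate $\hat\mu_h(x)$ is the value at $x$ of the polynomial minimizing
$$\sum_iD_i\mathbf 1\{X_i\in W(x,h)\}(Y_i-p(X_i))^2$$
over $p\in\mathbb P_\ell$. Following Dorn, I set it to zero if the minimizer is not unique. A *deterministic bandwidth* is a nonrandom sequence $h_n$ that is the same at every $x$.

**Theorem 1** (Rates without non-concentration). *Let $h_n\le1$ be a deterministic bandwidth with $nh_n^{d+a}\gg\log n$. Over $\mathcal P$, and for any nonrandom points $x_n$,*
$$|\hat\mu_{h_n}(x_n)-\mu(x_n)|=O_P\Big(h_n^{\beta_\mu-\kappa}+\frac1{\sqrt{nh_n^{d+a}}}\Big),\qquad 
\|\hat\mu_{h_n}-\mu\|_\infty=O_P\Big(h_n^{\beta_\mu-\kappa}+\sqrt{\frac{\log n}{nh_n^{d+a}}}\Big).$$
*In particular, if $\beta^\dagger>0$, the bandwidth $h_n^*$ attains the pointwise rate $r_n(\beta^\dagger)$.*

The variance has the same order as in Dorn's analysis. The bias is larger, because the absolute values of the regression weights can sum to order $h^{-\kappa}$.

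### 2.3 Lower Bounds

**Assumption 2** (Room for concentration). $d\ge2$, $\ell\ge1$, $\beta_e<a$, and $C\ge C_0$. The finite constant $C_0$ is chosen in Appendix A and depends only on $(d,\ell,\gamma_0,\beta_\mu,\beta_e)$.

Call a bandwidth rule $\hat h(x)$ *outcome-blind* if it is a measurable function of $x$ and $(X_i,D_i)_{i\le n}$. It may use the true propensity score and all model parameters. Examples include nearest-neighbor rules and the bandwidth minimizing worst-case conditional mean squared error. Another is the *count rule* that Dorn applies at his gridpoints:
$$\hat h(x)=\sup\Big\{h\le1:\sum_iD_i\mathbf 1\{X_i\in W(x,h)\}\le2h^{-2\beta_\mu}\Big\}.$$

**Theorem 2** (The loss is unavoidable). *Under Assumption 2, there is a distribution $P_0\in\mathcal P'$, not depending on $n$, with the following properties.*

*(i) Let $\hat h$ be a deterministic bandwidth tending to zero, or the count rule. There are $c>0$ and nonrandom points $x_n\to0$ such that*
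$$\liminf_nP_0\big(|\hat\mu_{\hat h}(x_n)-\mu(x_n)|\ge c\,r_n(\beta^\dagger)\big)>0.$$
*In particular, if $\kappa\ge\beta_\mu$, the estimator is inconsistent in sup norm under $P_0$.*

*(ii) Let $\mathcal P_0\subset\mathcal P'$ contain the distributions with the same propensity score as $P_0$, and let $\beta^\ddagger=\max\{\beta^\dagger,\beta_\mu/\theta\}<\beta_\mu$. There are $c>0$ and nonrandom points $x_n\to0$ such that every outcome-blind rule satisfies*
$$\liminf_n\sup_{P\in\mathcal P_0}P\big(|\hat\mu_{\hat h}(x_n)-\mu(x_n)|\ge c\,r_n(\beta^\ddagger)\big)>0.$$

Part (i) matches Theorem 1. Part (ii) also matches it when $\beta_\mu\ge\ell\theta$, because then $\beta^\ddagger=\beta^\dagger$. In that range, adapting the bandwidth to the design cannot improve the worst-case rate. When $\beta_\mu<\ell\theta$, part (ii) proves a polynomial loss, but I do not determine the best exponent over outcome-blind rules.

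**Example 1** (Local linear regression). Take $\ell=1$, $\beta_\mu=2$, and $\beta_e=0$, so that $\kappa=a/3$. Table 1 summarizes the results. With $d=3$ and $\gamma_0=2$, the best outcome-blind rate is $n^{-1/8}$, compared with the optimal $n^{-1/5}$. Local constant regression always attains $r_n(1)$, by Theorem 1 with $\ell=0$. When $\gamma_0<1+d/3$, it therefore has a better worst-case rate than local linear regression with any outcome-blind bandwidth.

*Table 1: Worst-case pointwise rates in Example 1, under Assumption 2.*

| Method | $a\le3$ | $3<a<6$ | $a\ge6$ |
|---|---|---|---|
| Best vanishing deterministic bandwidth | $r_n(2-a/3)$ | $r_n(2-a/3)$ | Inconsistent |
| Best outcome-blind bandwidth | $r_n(2-a/3)$ | No faster than $r_n(\frac6{3+a})$ | No faster than $r_n(\frac6{3+a})$ |
| Reweighted fit (Section 4) | $r_n(2)$ | $r_n(2)$ | $r_n(2)$ |

## 3 Implications for Doubly Robust T-Statistics

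A large regression error at a few points need not affect an average. This section shows that it does when $\gamma_0<2$, the regime Dorn calls very weak overlap.

The target is $\psi=E[\mu(X)]$. Split the sample into a fixed number of folds of asymptotically equal size. For $i$ in fold $k$, let
$$\hat\phi_i=\hat\mu^{(-k)}(X_i)+\frac{D_i(Y_i-\hat\mu^{(-k)}(X_i))}{\max\{\hat e^{(-k)}(X_i),b_n\}},$$
where $\hat\mu^{(-k)}$ is the local polynomial estimator computed outside fold $k$. Let $\hat\psi$ be the sample mean of the $\hat\phi_i$, and let $n\hat\sigma_n^2$ be their sample variance. For $\alpha\in(0,1)$, the Wald interval is $\hat{\mathcal C}_n=[\hat\psi\pm z_{1-\alpha/2}\hat\sigma_n]$.

**Assumption 3** (Clipping). $\gamma_0<2$ and $n^{-1/\gamma_0}\ll b_n\ll1$. Each $\hat e^{(-k)}$ is either the true propensity score or a function of the covariates and treatments outside fold $k$. Over $\mathcal P'$, $\|\hat e^{(-k)}-e\|_\infty=o_P(b_n)$.

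These thresholds make the oracle estimator asymptotically normal, as in Ma and Wang (2020). The requirement that the propensity error be smaller than the threshold is Dorn's.

**Theorem 3** (Critical clipping threshold). *Suppose Assumption 3 holds, and let $b_n^*=(h_n^*)^a$.*

*(i) If $\beta^\dagger>0$ and $b_n\le b_n^*/\log n$, then the bandwidth $h_n^*$ gives*
$$\sup_{P\in\mathcal P'}\big|P(\psi\in\hat{\mathcal C}_n)-(1-\alpha)\big|\to0.$$

*(ii) If Assumption 2 holds and $b_n\gg b_n^*$, then every deterministic bandwidth $h_n\to0$ with $nh_n^{d+a}\gg\log n$ gives*
$$\inf_{P\in\mathcal P'}P(\psi\in\hat{\mathcal C}_n)\to0.$$

Part (i) is Dorn's argument applied to the rate in Theorem 1. Part (ii) shows that neither undersmoothing nor oversmoothing helps within the stated range. Bandwidths above $h_n^*$ leave a bias much larger than the standard error. Bandwidths below $h_n^*$ add variance that the standard error misses.

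When $\kappa\ge\beta_\mu$, the critical threshold is $b_n^*=n^{-1/\gamma_0}$. Part (ii) then applies to every threshold in Assumption 3, even if the propensity score is known.

**Corollary 1** (Smoothness boundary). *Suppose Assumption 2 holds, $\gamma_0<2$, and $\beta_e>0$. Use Dorn's threshold $b_n=(\log n/n)^{\beta_e/(2\beta_e+d)}\log n$. Estimate $e$ from the out-of-fold covariates and treatments at Stone's (1982) uniform rate $b_n/\log n$. If (1) holds, the conclusion of Theorem 3(i) holds. If (1) is strictly reversed, the conclusion of Theorem 3(ii) holds.*

**Example 2** (Two covariates). Take $d=2$, $\beta_\mu=\beta_e=2$, and local linear regression. Dorn's smoothness condition is $\gamma_0>5/3$, while (1) is $\gamma_0>29/17$. For $5/3<\gamma_0<29/17$, his condition holds, but worst-case coverage tends to zero for every bandwidth in Theorem 3(ii). His Corollary 5 asserts that suitable nuisance estimators exist. The example shows that these least squares fits are not among them.

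## 4 Lessons for Practice

The loss comes from giving every treated observation the same weight. To remove it, divide $W(x,h)$ into $J^d$ congruent cells and weight each treated observation by the reciprocal of the number of treated observations in its cell. Call the weighted least squares estimate $\tilde\mu_h(x)$. Compensating for uneven sampling in this way is a familiar idea in approximation theory (Lipman, 2009).

**Proposition 1** (Reweighting). *There is a $J=J(d,\ell)$ such that Theorems 1 and 3(i) hold for $\tilde\mu_h$ with $\kappa$ replaced by zero.*

Thus Dorn's pointwise rate is attainable on all of $\mathcal P$, and the lower bounds above measure a defect of the estimator. With one covariate and the usual degree, no reweighting is needed.

**Proposition 2** (One covariate). *If $d=1$ and $\ell=\lceil\beta_\mu\rceil-1$, Theorem 1 holds for $\hat\mu_h$ with $\kappa$ replaced by zero.*

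A simulation with a single covariate and this degree therefore cannot reveal the loss.

## 5 Conclusion

In two or more dimensions, the propensity smoothness $d/(\gamma_0-1)$ is the exact point below which local least squares of positive degree loses its optimal worst-case rate. For deterministic bandwidths, the loss is $\kappa$ orders of outcome smoothness. The same loss determines which clipping thresholds give valid Wald intervals under very weak overlap.

The results do not cover bandwidths chosen using outcomes, such as cross-validation. The exact exponent for outcome-blind rules when $\beta_\mu<\ell\theta$ also remains open.

## A Key Technical Claims

Let $\nu(A)=P(X\in A,D=1)$ and $\nu_n(A)=n^{-1}\sum_iD_i\mathbf 1\{X_i\in A\}$. The *design* is $(X_i,D_i)_{i\le n}$. I use two published results.

*Remez inequality* (Brudnyi and Ganzburg, 1973). For a convex body $W$, a measurable $E\subset W$ of positive volume, and $p\in\mathbb P_k$, one has $\|p\|_W\le(4d|W|/|E|)^k\|p\|_E$. Hence, for $k\ge1$, $p\ne0$, and $\eta>0$,
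$$\big|\{x\in W:|p(x)|\le\eta^k\|p\|_W\}\big|\le4d\eta|W|. \tag{2}$$

*Relative deviations* (Boucheron et al., 2005, Theorem 5.1). For a class of sets of finite VC dimension, with probability at least $1-2/n$, every set $A$ in the class satisfies $|\nu_n(A)-\nu(A)|\lesssim\sqrt{\max\{\nu(A),\nu_n(A)\}\log n/n}$. The constant depends only on the VC dimension. On this event, for all $\delta\in(0,1)$,
$$|\nu_n(A)-\nu(A)|\lesssim\delta\nu(A)+\frac{\log n}{\delta n}. \tag{3}$$

The first lemma is the source of the exponent $\kappa$.

**Lemma 1** (Polynomial inequalities). *Let $P\in\mathcal P$, $h\le1$, and $p\in\mathbb P_\ell$. Let $W$ be a box in the cube with sides at least $h$.*

*(a) $\int_Wp^2d\nu\gtrsim h^{d+a}\|p\|_W^2$.*

*(b) If the sides are also at most $2h$, then $\|p\|_W\int_W|p|\,d\nu\lesssim h^{-\kappa}\int_Wp^2d\nu$.*

**Lemma 2** (Sample approximation). *Let $h=h_n$ satisfy $nh^{d+a}\gg\log n$, and let $f=f_n$ be a nonrandom bounded function. Over $\mathcal P$, with high probability, uniformly over $p\in\mathbb P_\ell$ and boxes $W$ in the cube with sides at least $h$,*
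$$\int_W|p|^jd\nu_n=(1+o(1))\int_W|p|^jd\nu,\qquad j=1,2, \tag{4}$$
$$\Big|\int_Wpf\,d(\nu_n-\nu)\Big|\le o(1)\|f\|_W\Big(\nu(W)\int_Wp^2d\nu\Big)^{1/2}. \tag{5}$$
*For a single nonrandom box $W_n$, (4) with $j=2$ and (5) need only $nh^{d+a}\to\infty$.*

**The ridge.** For the rest of this appendix, $d\ge2$, $\ell\ge1$, and $\beta_e<a$, so that $\theta>1$. Coordinates are chosen so that the cube is either $[-1,1]^d$ or its translate $[0,2]^d$.

Fix a smooth probability density $g$ with compact support in $(0,1)$. Let $\Pi$ be its orthogonal polynomial of degree $\ell$, scaled so that
$$\int z^k\Pi g=0\ \ (k<\ell),\qquad\int z^\ell\Pi g>0,\qquad\|\Pi\|_{[0,1]}\le\tfrac12.$$
Fix a frequency $\omega>0$. For $x_2>0$, write $z=x_1/x_2^\theta$ and set
$$R(x)=x_2^{\theta\beta_e}g(z)\{1+\Pi(z)\cos(\omega\log x_2)\}.$$
Set $R=0$ for $x_2\le0$. The function $R$ vanishes outside the ridge $\{x_2>0,\ 0<x_1<x_2^\theta\}$. For $t\in[0,1/2]$ and $\epsilon>0$, define
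$$e_t(x)=\epsilon\{\|x-t\iota\|^a+R(x)\},\qquad \mu_1(x)=\tfrac12+\epsilon\,(x_2)_+^{\beta_\mu}\cos(\omega\log x_2).$$
Products with $\cos(\omega\log x_2)$ are read as zero when $x_2\le0$. Finally, let
$$S_t(r)=\{t\iota+v:\ v\in[0,\infty)^d,\ v_1\ge v_2,\ \|v\|\le r\}.$$
For $r\le1/2$, this set lies in the cube, misses the ridge, and has volume proportional to $r^d$.

**Lemma 3** (Membership). *For each $\omega$, there are $\epsilon>0$ and $C_0<\infty$ such that, for all $t\in[0,1/2]$ and $C\ge C_0$, the pair $(e_t,\mu_1)$ defines a member of $\mathcal P'$.*

Call a closed box $B=B_1\times B'\subset[-3,3]^d$ *admissible* if its sides have length at least one, $B_1\supset[0,1]$, and its second side meets $[0,3]$ in length at least one. Write $x'=(x_2,\dots,x_d)$ and $B'_+=B'\cap\{y_2>0\}$. Define
$$u(x)=(x_1/h^\theta,\ x'/h),\qquad M_h=h^{\theta(1+\beta_e)+d-1}=h^{d+a-2\kappa}.$$
For $q\in\mathbb P_\ell$, let $|q|$ be the Euclidean norm of its coefficients and $q_\ell$ its coefficient on $u_1^\ell$.

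**Lemma 4** (The ridge distorts the fit). *Fix a continuous $F\ge0$ on $\mathbb R^d$ that vanishes for $y_2\le0$. There are constants $c_1,C_1>0$ independent of $(\omega,\epsilon)$, and positive numbers $\delta(\omega)$ tending to zero as $\omega\to\infty$, with the following property.*

*Let $h\to0$ and let the propensity score be $e_t$ with $t\le h$. Let $W=hB$ lie in the cube, with $B$ admissible. Put $f(x)=F(x/h)\cos(\omega\log x_2)$, and suppose that (4) with $j=2$ and (5) hold for $W$ and $f$. Then, for all large $n$, uniformly over these choices:*

*(a) For all $q\in\mathbb P_\ell$,*
$$c_1|q|^2\le\frac{2^d}{\epsilon M_h}\int_Wq(u(x))^2d\nu_n\le C_1|q|^2.$$
*The same bounds hold for $\nu$, without any condition on the sample.*

*(b) The least squares fit on $W$ to the values $f(X_i)$ is $\hat q(u(x))$, where $|\hat q|\le C_1$ and*
$$\hat q_\ell\ge c_1I(B)-\delta(\omega),\qquad I(B)=\int_{B'_+}F(0,y')\,y_2^{\theta(1+\beta_e+\ell)}dy'.$$

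I apply Lemma 4 to two fixed functions $F$, one for Theorem 2 and one for Theorem 3. I first choose $\omega$ large enough for both applications, and then take $\epsilon$ and $C_0$ from Lemma 3.

## B Proofs

### B.1 Upper Bounds

*Proof of Lemma 1.* Normalize $\|p\|_W=1$.

(a) Suppose $P(X\in E)=v$. The tail bound at $\pi=(v/2C)^{1/(\gamma_0-1)}$ shows that $e>\pi$ on at least half of $E$. Hence $\nu(E)\gtrsim v^{1+a/d}$. Apply this to $E=\{x\in W:|p(x)|\ge(8d)^{-\ell}\}$, which occupies at least half of $W$ by (2).

(b) The case $\ell=0$ is immediate, so let $\ell\ge1$. Put $\eta=1/\lceil h^{1-\theta}\rceil$, so that $\eta^{-\ell}\asymp h^{-\kappa}$. Divide each side of $W$ into $1/\eta$ equal parts. Every resulting box $Q$ satisfies
$$\|p\|_Q\gtrsim\eta^\ell. \tag{6}$$
Indeed, in coordinates that map $Q$ to the unit cube, the coefficients of $p$ are $O(\|p\|_Q)$, and every monomial is at most $\eta^{-\ell}$ in absolute value on $W$.

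If $\beta_e>0$, then on $Q$ the score $e$ is within $O(h^{\theta\beta_e})$ of a Taylor polynomial $T$. Call $Q$ *heavy* if $\|e\|_Q>Ah^{\theta\beta_e}$, for a large constant $A\ge1$. If $\beta_e=0$, no box is heavy.

By (2), $|T|\gtrsim\|T\|_Q$ on three quarters of a heavy box. For large $A$, it follows that $e\gtrsim\|e\|_Q$ there. Likewise, $|p|\gtrsim\|p\|_Q$ on three quarters of the box. Both bounds hold on half of it, so (6) gives
$$\int_Qp^2e\gtrsim\|p\|_Q^2\|e\|_Q|Q|\ge\|p\|_Q\int_Q|p|e\gtrsim\eta^\ell\int_Q|p|e.$$

On the other boxes, use $|p|\le\eta^{-\ell}p^2$ wherever $|p|>\eta^\ell$. The set where $|p|\le\eta^\ell$ has volume $O(\eta h^d)$ by (2), and on these boxes $e\le Ah^{\theta\beta_e}$. Summing the contributions,
$$\int_W|p|e\lesssim\eta^{-\ell}\Big(\int_Wp^2e+\eta^{2\ell+1}h^{\theta\beta_e+d}\Big).$$
The definition of $\theta$ gives $(\theta-1)(2\ell+1)+\theta\beta_e\ge a$. The last term in parentheses is therefore $O(h^{d+a})$, and part (a) absorbs it. ∎

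*Proof of Lemma 2.* Let $G$ range over the vector space $\mathbb P_{2\ell}+f\mathbb P_\ell$. The sets $W\cap\{G>s\}$, with $W$ a box and $s\in\mathbb R$, have VC dimension bounded in terms of $d$ and $\ell$. Take $\delta=(\log n/(nh^{d+a}))^{1/2}$ in (3) and integrate over $0<s<\|G\|_W$. This gives
$$\Big|\int_WG_+\,d(\nu_n-\nu)\Big|\lesssim\delta\Big(\int_WG_+\,d\nu+h^{d+a}\|G\|_W\Big).$$
Lemma 1(a) implies $h^{d+a}\|p\|_W^j\lesssim\int_W|p|^jd\nu$ for $j=1,2$. Taking $G=\pm p$ and $G=p^2$ proves (4). Taking $G=\pm pf$ bounds the left side of (5) by a multiple of $\delta\|f\|_W\int_W|p|\,d\nu$, and Cauchy–Schwarz proves (5).

For a single box, take a basis $(p_j)$ of $\mathbb P_\ell$ that is orthonormal for $\nu$ on $W$. By Lemma 1(a), $\|p_j\|_W^2\lesssim h^{-d-a}$. Thus $\int_Wp_jp_k\,d\nu_n$ has variance $O(1/(nh^{d+a}))$. Also, $\int_Wp_jf\,d\nu_n$ has variance at most $\|f\|_W^2/n=o(\|f\|_W^2\nu(W))$. Chebyshev's inequality completes the proof. ∎

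*Proof of Theorem 1.* By (4), with high probability both parts of Lemma 1 hold for $\nu_n$ on every window $W=W(x,h)$. Condition on such a design.

Let $k_x\in\mathbb P_\ell$ satisfy $\int_Wk_xp\,d\nu_n=p(x)$ for all $p\in\mathbb P_\ell$. Then $\hat\mu_h(x)=\sum_iw_iY_i$, with $w_i=D_i\mathbf 1\{X_i\in W\}k_x(X_i)/n$. Since $\int_Wk_x^2d\nu_n=k_x(x)\le\|k_x\|_W$, Lemma 1(b) gives
$$\sum_i|w_i|\lesssim h^{-\kappa}. \tag{7}$$
The weights reproduce the Taylor polynomial of $\mu$, whose remainder on $W$ is $O(h^{\beta_\mu})$. The conditional bias is therefore $O(h^{\beta_\mu-\kappa})$, uniformly in $x$.

Let $\hat p$ be the fit to the errors $Y_i-\mu(X_i)$. The variable $\xi_W=n\sigma^{-2}\int_W\hat p^2d\nu_n$ is chi-squared with $\dim\mathbb P_\ell$ degrees of freedom. Lemma 1(a) gives $\hat p(x)^2\lesssim\xi_W/(nh^{d+a})$, which proves the pointwise bound.

The variable $\xi_W$ depends on $W$ only through the observations that $W$ contains. Boxes select at most $(n+1)^{2d}$ subsets of the sample, so a union bound gives $\sup_W\xi_W=O_P(\log n)$. ∎

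### B.2 The Ridge

*Proof of Lemma 3.* Let $s>0$, $\vartheta\ge1$, and $k=\lceil s\rceil-1$. Suppose $G$ vanishes for $x_2\le0$, is smooth for $x_2>0$, and has derivatives of each order $j\le k+1$ bounded by a multiple of $x_2^{\vartheta(s-j)}$. I claim that $G$ has finite Hölder norm of order $s$ on the cube.

The derivatives through order $k$ tend to zero as $x_2\downarrow0$, so $G\in C^k$. Take two points with $x_2\ge y_2$ and $x_2>0$, and let $c$ be a small constant. If $\|x-y\|\le cx_2^\vartheta$, the mean value theorem bounds the increment of an order-$k$ derivative by a multiple of
$$x_2^{\vartheta(s-k-1)}\|x-y\|\lesssim\|x-y\|^{s-k}.$$
Otherwise, both values of the derivative are $O(x_2^{\vartheta(s-k)})=O(\|x-y\|^{s-k})$. This proves the claim.

Differentiating $R$ in $x_1$ costs a factor $x_2^{-\theta}$. Differentiating in $x_2$ costs $x_2^{-1}\lesssim x_2^{-\theta}$, because $z$ is bounded on the support. When $\beta_e>0$, the claim therefore applies to $R$ with $(s,\vartheta)=(\beta_e,\theta)$. It also applies to $\mu_1-1/2$ with $(s,\vartheta)=(\beta_\mu,1)$. The function $\|x-t\iota\|^a$ is Hölder of order $a>\beta_e$, uniformly in $t$. Thus a small $\epsilon$ ensures $0\le e_t\le1$ and both smoothness conditions.

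The set $\{e_t\le\pi\}$ lies in the ball of radius $r=(\pi/\epsilon)^{1/a}$ about $t\iota$, and it contains $S_t(\min\{r,1/2\})$. Its probability is therefore of exact order $\pi^{d/a}=\pi^{\gamma_0-1}$. ∎

*Remark.* For $\beta_e>0$, one can check directly that $e_0$ violates Dorn's Assumption 7. That assumption requires a fixed share of the treated units in each small window to have a propensity comparable to the window's maximum. Slide a window of radius $h$ from center $2h\iota$ to center $0$. The maximum of $R$ moves continuously from zero to order $h^{\theta\beta_e}$, and $\theta\beta_e<a$. Stop when it equals $h^a\log(1/h)$. Only points in the ridge then have a propensity comparable to the maximum. Their treated mass is $O(h^{d+a+\theta-1}\log(1/h))$, which is a vanishing share of the window's treated mass.

*Proof of Lemma 4.* For small $h$, the window contains the full cross-section of the ridge over $hB'_+$. Substitute $x'=hy'$ and $x_1=h^\theta y_2^\theta z$. Then $u(x)=(y_2^\theta z,y')$, and
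$$\frac{R(x)\,dx}{M_h}=y_2^{\theta(1+\beta_e)}g(z)\{1+\Pi(z)\cos(\omega\log(hy_2))\}\,dz\,dy'. \tag{8}$$

(a) The factor in braces lies in $[1/2,3/2]$. The quadratic form
$$q\mapsto\int_{B'_+}\int_0^1q(y_2^\theta z,y')^2y_2^{\theta(1+\beta_e)}g(z)\,dz\,dy'$$
is positive definite, because a nonzero polynomial cannot vanish on an open set. It is continuous in the endpoints of $B$, and the admissible boxes form a compact family. Its eigenvalues are therefore bounded above and away from zero.

On $W$, one has $|q(u(x))|\lesssim h^{-\kappa}|q|$ and $\|x-t\iota\|^a\lesssim h^a$. The background term $\|x-t\iota\|^a$ thus adds a nonnegative form of size at most a multiple of $M_h^{-1}h^{d+a-2\kappa}|q|^2=|q|^2$. None of these constants depends on $(\omega,\epsilon)$. This proves (a) for $\nu$, and (4) transfers it to $\nu_n$.

(b) Since the fit is a projection, $\int_W\hat q(u)^2d\nu_n\le\|f\|_W^2\nu_n(W)$. Applying (a) to $\hat q$ and to the constant polynomial bounds $|\hat q|$.

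Consider the linear form in the normal equations,
$$\Lambda(q)=\frac{2^d}{\epsilon M_h}\int_Wq(u(x))f(x)\,d\nu_n.$$
By (5) and (a), replacing $\nu_n$ with $\nu$ changes it by $o(|q|)$. The background contributes $O(M_h^{-1}h^{d+a-\kappa}|q|)=O(h^\kappa|q|)$. On the ridge, $F(x/h)=F(0,y')+o(1)$.

Write $\varphi=\omega\log(hy_2)$. By (8),
$$\Lambda(q)=\int_{B'_+}\int_0^1q(y_2^\theta z,y')F(0,y')y_2^{\theta(1+\beta_e)}g(z)\Big\{\frac{\Pi(z)}2+\cos\varphi+\frac{\Pi(z)}2\cos2\varphi\Big\}dz\,dy'+o(|q|).$$
In the first term, orthogonality eliminates every monomial except $u_1^\ell$. That term equals $c_\Pi I(B)q_\ell$, where $c_\Pi=\frac12\int z^\ell\Pi g>0$.

The other two terms are Fourier integrals in $\log y_2$ at frequencies $\omega$ and $2\omega$. The bandwidth affects only their phases. As $B$ and the unit vector $q$ vary, the functions being transformed form a compact subset of $L^1(\mathbb R)$. By the Riemann–Lebesgue lemma, these terms tend to zero as $\omega\to\infty$, uniformly in $(h,B,q)$.

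Let $\Gamma$ be the normalized Gram matrix in (a), and let $v$ be the coordinate vector of $u_1^\ell$. The normal equations are
$$\Gamma\hat q=c_\Pi I(B)v+r,$$
where $|r|\le\delta_0(\omega)+o(1)$ and $\delta_0(\omega)\to0$. Hence
$$\hat q_\ell=c_\Pi I(B)\,v^\top\Gamma^{-1}v+v^\top\Gamma^{-1}r.$$
The eigenvalue bounds in (a) give the claim, after adjusting the constants. ∎

### B.3 Regression Lower Bounds

*Proof of Theorem 2.* Work on $[-1,1]^d$, and let $P_0$ have propensity score $e_0$ and regression function $\mu_1$. Consider $x=\rho\iota$, with $\rho\to0$. Note that $\mu_1(x)=1/2$.

Given the design, a unique fit $\sum_iw_iY_i$ is Gaussian with variance $\sigma^2V(h)$, where
$$V(h)=\sum_iw_i^2=\sup_{p\ne0}\frac{p(x)^2}{n\int_{W(x,h)}p^2d\nu_n}.$$
This function is nonincreasing in $h$. If $Z\sim\mathcal N(m,s^2)$, then $|Z|\ge\max\{|m|,s\}/2$ with probability at least $1/2$. It therefore suffices to bound the conditional bias or standard deviation from below. I consider three ranges of bandwidths.

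*Step 1: narrow windows.* For $p(y)=y_1^\ell$, integrating over the background and the ridge gives
$$\int_{W(x,2\rho)}p^2d\nu\lesssim\rho^{2\ell+d+a}+\rho^{2\ell\theta}M_\rho=2\rho^{2\ell+d+a}.$$
By Markov's inequality, the same order bounds the sample integral with probability at least $9/10$. On this event, every unique fit with $h\le2\rho$ has $V(h)\gtrsim1/(n\rho^{d+a})$. A nonunique fit has error $1/2$. So under $P_0$, with conditional probability at least $1/2$, the error is at least a multiple of
$$\min\{1,(n\rho^{d+a})^{-1/2}\}. \tag{9}$$

*Step 2: intermediate windows.* Apply Lemma 4 with $F(y)=(y_2)_+^{\beta_\mu}$, so that $\mu_1=1/2+\epsilon h^{\beta_\mu}f$. For small $h\ge2\rho$, the box $B=W(x,h)/h$ is admissible, and $I(B)$ is a fixed positive number. Choose $\omega$ so that $\delta(\omega)\le c_1I(B)/2$.

Then $\hat q_\ell$ is bounded away from zero and $|\hat q|\le C_1$. There is thus a constant $Z_0\ge1$ such that $\hat q(z,0)\gtrsim z^\ell$ for all $z\ge Z_0$. Set $H=(\rho/Z_0)^{1/\theta}$, so that $\rho\ll H\ll1$. For $2\rho\le h\le H$, the conditional bias under $P_0$ is
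$$\epsilon h^{\beta_\mu}\hat q(\rho/h^\theta,0)\gtrsim\rho^\ell h^{\beta_\mu-\ell\theta}\gtrsim\min\{\rho^{\beta_\mu-\kappa},\rho^{\beta_\mu/\theta}\}=\rho^{\beta^\ddagger}. \tag{10}$$
The second inequality follows by checking the two endpoints.

If $n\rho^{d+a}\gg\log n$, then (10) holds with high probability for all these $h$ at once. Lemma 2 applies because the functions $f$ for different $h$ are multiples of one function. For a single nonrandom $h$, the condition $nh^{d+a}\to\infty$ suffices.

*Step 3: wide windows.* Suppose $n\rho^{d+a}\gg\log n$. By Lemma 4(a) at $h=H$, with high probability every fit with $h\ge H$ is unique and satisfies
$$V(h)\le V(H)\lesssim1/(nM_H).$$
Let $\chi$ be a smooth function with values in $[0,1]$, supported in $[-1,1]^d$, and equal to one near zero. For small constants $c$ and $\tau$, the function
$$\mu_2(y)=c(\tau H)^{\beta_\mu}\chi(y/(\tau H))$$
belongs to $\Sigma(\beta_\mu,L)$. For large $n$, it attains its maximum at $x$.

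By Lemma 4(a), its support contains $O(nM_{\tau H})$ treated observations with high probability, with a constant independent of $\tau$. Cauchy–Schwarz gives, for all $h\ge H$,
$$\Big|\sum_iw_i\mu_2(X_i)\Big|\lesssim\mu_2(x)\sqrt{M_{\tau H}/M_H}.$$
The ratio $M_{\tau H}/M_H$ is a positive power of $\tau$. For small $\tau$, the absolute conditional bias under $(e_0,\mu_2)$ is therefore at least $\mu_2(x)/2\gtrsim\rho^{\beta_\mu/\theta}\ge\rho^{\beta^\ddagger}$.

*Part (ii).* Take $\rho=n^{-1/(2\beta^\ddagger+d+a)}$. The bounds in all three steps are then at least a multiple of $r_n(\beta^\ddagger)$. They hold together on a design event of probability at least $9/10-o(1)$.

The design has the same law under $\mu_1$ and $\mu_2$. One of the events $\{\hat h(x)\le H\}$ and $\{\hat h(x)>H\}$ has probability at least $1/2$. Use $\mu_1$ in the first case and $\mu_2$ in the second. The claimed error occurs with probability at least $1/5-o(1)$.

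*Part (i), deterministic bandwidths.* Take $\rho=h_n/2$. By passing to subsequences, it suffices to treat two cases. If $h_n/h_n^*$ is bounded, (9) is at least a multiple of $r_n(\beta^\dagger)$. If $h_n/h_n^*\to\infty$, then $nh_n^{d+a}\to\infty$. The first inequality in (10) then gives a bias of order at least $h_n^{\beta_\mu-\kappa}\ge r_n(\beta^\dagger)$.

*Part (i), the count rule.* Take $\rho=Ah_n^*$ for a large constant $A$. By Lemma 4(a), the treated count in $W(x,2\rho)$ is binomial with mean at least a multiple of
$$nM_\rho\ge n\rho^{2\beta^\dagger+d+a}\rho^{-2\beta_\mu}=A^{2\beta^\dagger+d+a}\rho^{-2\beta_\mu}.$$
For large $A$, the count exceeds $2(2\rho)^{-2\beta_\mu}$ with high probability. Then $\hat h(x)\le2\rho$, and (9) applies. ∎

### B.4 Coverage

*Proof of Theorem 3.* Write $b=b_n$, $e_b=\max\{e,b\}$, and $s_n=(b^{\gamma_0-2}/n)^{1/2}$. Let $\phi=\mu(X)+D(Y-\mu(X))/e_b(X)$ be the oracle score, which has mean $\psi$.

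*Step 1: expansion.* Integrating the upper tail bound gives $E[1/e_b]\lesssim b^{\gamma_0-2}$. The two tail bounds give $P(cb<e\le b)\gtrsim b^{\gamma_0-1}$ for a small constant $c$. Thus, over $\mathcal P'$,
$$\operatorname{Var}(\phi)\asymp b^{\gamma_0-2},\qquad\frac{E(\phi-\psi)^4}{n\operatorname{Var}(\phi)^2}\lesssim\frac1{nb^{\gamma_0}}\to0.$$
By Lyapunov's theorem and Chebyshev's inequality, the oracle mean $\bar\phi$ and its estimated standard error $\tilde\sigma_n$ satisfy $(\bar\phi-\psi)/\tilde\sigma_n\rightsquigarrow\mathcal N(0,1)$. Moreover, $\tilde\sigma_n\asymp s_n$ with high probability.

For fold $k$, put $\Delta_k=\hat\mu^{(-k)}-\mu$, $\hat e_b=\max\{\hat e^{(-k)},b\}$, and $\lambda_k=1-e/\hat e_b$. Then
$$\hat\phi-\phi=\Delta_k\Big(1-\frac D{\hat e_b}\Big)+D(Y-\mu)\Big(\frac1{\hat e_b}-\frac1{e_b}\Big).$$
Given the other folds, this difference has mean $T_k=\int\Delta_k\lambda_k\,dP_X$. Since $\|\hat e_b/e_b-1\|_\infty=o_P(1)$, its conditional second moment is at most a multiple of $(\|\Delta_k\|_\infty^2+o_P(1))b^{\gamma_0-2}$ with high probability.

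Let $T$ be the average of the $T_k$, weighted by fold size. If $\max_k\|\Delta_k\|_\infty=O_P(1)$, conditional Chebyshev and Markov inequalities give
$$\hat\psi=\bar\phi+T+O_P(s_n),\qquad\hat\sigma_n=\tilde\sigma_n+O_P(s_n). \tag{11}$$
If $\max_k\|\Delta_k\|_\infty=o_P(1)$, both remainders are $o_P(s_n)$.

Finally, let $\lambda=(1-e/b)_+$. Then $\int\lambda\,dP_X\lesssim b^{\gamma_0-1}$ and $|\lambda_k-\lambda|\le o_P(1)\,b/e_b$. Hence
$$\|\lambda_k-\lambda\|_\infty=o_P(1),\qquad\int|\lambda_k-\lambda|\,dP_X=o_P(b^{\gamma_0-1}). \tag{12}$$

*Step 2: part (i).* Since $(h_n^*)^{d+a}=(b_n^*)^{\gamma_0}$, Theorem 1 gives
$$\|\Delta_k\|_\infty=O_P\Big(\sqrt{\log n/(n(b_n^*)^{\gamma_0})}\Big)=o_P(1).$$
By (12), $T/s_n=O_P\big(\sqrt{(b/b_n^*)^{\gamma_0}\log n}\big)=o_P(1)$. Part (i) follows from (11).

*Step 3: the integrated fit.* For part (ii), translate the cube to $[0,2]^d$. Write $h=h_n$ and use the score $e_t$ with $t=h/2$. Put
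$$\rho=(b/\epsilon)^{1/a},\qquad m=\min\{h,\rho\}.$$
Then $\rho\gg h_n^*$ and $b^{\gamma_0-1}\asymp\rho^d$. Also $a>d$, because $\gamma_0<2$. The function $\lambda$ vanishes outside the ball of radius $\rho$ about $t\iota$, and it is at least $1/2$ on $S_t(m/2)$. In particular, $\int_{[0,2h]^d}\lambda\,dx\le(2m)^d$.

Fix a smooth $F\ge0$ supported in $[-1,1]^d\cap\{y_2\ge1/4\}$ and positive at $(0,1/2,0,\dots,0)$. Let $f$ be as in Lemma 4. Let $\hat f_k$ be the local polynomial estimator applied to the noiseless values $f(X_i)$ outside fold $k$. I claim that, with high probability,
$$\int\hat f_k\lambda_k\,dP_X\gtrsim h^{-\kappa}m^d. \tag{13}$$

The function $\hat f_k$ vanishes outside $[0,2h]^d$, and $\|\hat f_k\|_\infty\lesssim h^{-\kappa}$ by (7). By (12), replacing $\lambda_k$ with $\lambda$ changes the integral by $o_P(h^{-\kappa}m^d)$. Divide $[0,2h]^d$ into three regions.

First, suppose $x_1\le h$. The box $B=W(x,h)/h$ is admissible, so Lemma 4 gives, for large $n$,
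$$h^\kappa\hat f_k(x)=\hat q_\ell\,(x_1/h)^\ell+O(h^{\theta-1})\ge c_1I(B)(x_1/h)^\ell-2\delta(\omega).$$
This region contains $S_t(m/2)$, on which $x_1/h\ge1/2$ and $B'\supset[0,1]^{d-1}$. Its contribution to $h^\kappa\int\hat f_k\lambda\,dx$ is therefore at least
$$c_2m^d-2\delta(\omega)(2m)^d,$$
where $c_2>0$ does not depend on $(\omega,\epsilon)$. Choose $\omega$ so that this is at least $c_2m^d/2$.

Second, suppose $h<x_1\le h+(3h)^\theta$. This strip has volume $o(h^d)$. The function $\lambda$ vanishes on it unless $\rho\ge h/2$, in which case $m\asymp h$. Its contribution is $o(m^d)$.

Third, suppose $x_1>h+(3h)^\theta$. The window $W=W(x,h)$ misses the ridge, so $\nu(W)\lesssim h^{d+a}$. Lemmas 1(a) and 2 and the projection property give
$$\hat f_k(x)^2\lesssim h^{-d-a}\int_Wf^2d\nu_n\lesssim1.$$
This region contributes $O(h^\kappa m^d)=o(m^d)$. Adding the three contributions proves (13).

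*Step 4: part (ii).* Take $\mu=ch^{\kappa+\beta^\dagger}f$. The derivatives of $f$ of order $j$ are $O(h^{-j})$, and $\kappa+\beta^\dagger\ge\beta_\mu$. Hence $\mu\in\Sigma(\beta_\mu,L)$ for small $c$. By (7) and the noise bound in Theorem 1, $\|\Delta_k\|_\infty=O_P(1)$. Thus (11) gives
$$\hat\psi-\psi=T+O_P(s_n),\qquad\hat\sigma_n=O_P(s_n). \tag{14}$$

Given the full design,
$$T=\sum_iA_iD_iY_i-\int\mu\bar\lambda\,dP_X,$$
where $\bar\lambda$ is the weighted average of the $\lambda_k$, and both $\bar\lambda$ and the coefficients $A_i$ are fixed. So $T$ is conditionally Gaussian. By (13), with high probability,
$$\sum_iA_iD_if(X_i)\gtrsim h^{-\kappa}m^d.$$
By (12), $\int f\bar\lambda\,dP_X=O_P(m^d)$. By Lemma 4(a), $\sum_iD_if(X_i)^2\lesssim nM_h$ with high probability. These bounds and Cauchy–Schwarz give, with high probability,
$$E[T\mid\text{design}]\gtrsim h^{\beta^\dagger}m^d,\qquad\operatorname{sd}(T\mid\text{design})\gtrsim\frac{h^{-\kappa}m^d}{\sqrt{nM_h}}=\frac{m^d}{\sqrt{nh^{d+a}}}.$$

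If $h\ge h_n^*$, then $m\ge h_n^*$ for large $n$, and the mean is at least a multiple of
$$s_n^*:=(h_n^*)^{\beta^\dagger+d}=n^{-1/2}(h_n^*)^{(d-a)/2}.$$
If $h<h_n^*$, then $m=h$. Since $a>d$, the standard deviation is then at least a multiple of $s_n^*$.

Now $s_n^*/s_n=(b/b_n^*)^{1-\gamma_0/2}\to\infty$. Hence $P(|T|\le As_n)\to0$ for every fixed $A$. By (14), coverage tends to zero along this sequence of distributions in $\mathcal P'$. ∎

*Proof of Corollary 1.* Assumption 3 holds because $b_n\gg n^{-1/2}\gg n^{-1/\gamma_0}$. Since $d+a=a\gamma_0$, inequality (1) is equivalent to
$$\frac{\beta_e}{2\beta_e+d}>\frac a{2\beta^\dagger+d+a}.$$
Thus (1) makes $b_n/b_n^*$ polynomially small, and its strict reverse makes the ratio polynomially large. Also, (1) forces $\beta^\dagger>0$, because its second term is below $1/2$. Apply Theorem 3. ∎

### B.5 Avoiding the Loss

*Proof of Proposition 1.* Rescale the window to the unit cube. By equivalence of norms, the gradient of $p\in\mathbb P_\ell$ is bounded by a constant times $\|p\|_W$. For large $J$, it follows that $|p|\ge\|p\|_W/2$ throughout a cell containing a maximizer of $|p|$.

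By Lemmas 1(a) and 2, with high probability every cell of every window contains at least $N\asymp nh^{d+a}$ treated observations. The weighted sample measure $\tilde\nu$ then gives mass one to each cell, so
$$\int p^2d\tilde\nu\ge\|p\|_W^2/4.$$
The reproducing polynomial satisfies $\|k_x\|_W^2/4\le k_x(x)\le\|k_x\|_W$. The absolute regression weights therefore sum to at most $4J^d$, and the bias is $O(h^{\beta_\mu})$.

The fit $\hat p$ to the errors satisfies $\|\hat p\|_W^2\le4\int\hat p^2d\tilde\nu$. In a $\tilde\nu$-orthonormal basis, this integral is a sum of $\dim\mathbb P_\ell$ squared centered Gaussian variables, each with variance at most $\sigma^2/N$. It depends on $x$ only through the assignment of observations to cells, and there are at most $(n+1)^{2dJ^d}$ assignments. This gives both bounds in Theorem 1 with $\kappa=0$. The proof of Theorem 3(i) uses only cross-fitting and the uniform bound, so it applies as well. ∎

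*Proof of Proposition 2.* Only the bias bound needs to change. By the Cauchy–Binet formula, a unique least squares fit to the values $\mu(X_i)$ is a convex combination of the polynomials that interpolate $\mu$ at $\ell+1$ distinct sample points. The weights are proportional to squared Vandermonde determinants.

Let $p$ be one such interpolant. By Rolle's theorem, each derivative of $\mu-p$ through order $\ell$ has a zero in the window. Since $p^{(\ell)}$ is constant, $|(\mu-p)^{(\ell)}|\le L(2h)^{\beta_\mu-\ell}$ there. Integrating $\ell$ times gives $\|\mu-p\|_W\le L(2h)^{\beta_\mu}$. The same bound holds for the convex combination. ∎
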